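# A Sharp Convergence Threshold Beyond Demimetric Mappings for Split Equilibrium and Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask which mappings $U$ can be used in the fixed point step of Song's hybrid inertial algorithm for split equilibrium and fixed point problems in Hilbert spaces. Summing the demimetric inequality along finite chains gives an index $\kappa(U)\in[0,\infty]$. We compare it with $\nu=\frac{2}{\tau(1+\delta^2)}-1$, where $\delta$ is the line search constant and $\tau\in(0,1]$ damps Tseng's step. If $\kappa(U)<\nu$ and $U$ satisfies a demiclosedness and asymptotic regularity condition, the algorithm converges strongly on every consistent problem. If $\kappa(U)>\nu$, it fails on a consistent problem with one additional real unknown and suitably varying resolvent parameters. The case of equality is left open. The threshold applies to every continuous mapping of $\mathbb R^d$ with convergent Picard iterates. For the relaxations of a mapping $S$ with $I-S$ demiclosed at zero, the undamped algorithm has a critical relaxation parameter, which is positive exactly when $S$ is demimetric. With damping, some mappings that are not even hemicontractive can be used.

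**Keywords:** strong convergence; split equilibrium problem; demimetric mapping; converse theorem; Armijo-like step size rule; unitary $\rho$-dilation

## 1. Introduction

Let $C$ and $Q$ be nonempty closed convex subsets of real Hilbert spaces $\mathcal H_1$ and $\mathcal H_2$. For $F:C\times C\to\mathbb R$, write
$$EP(F)=\{u\in C: F(u,v)\ge0\ \ \forall v\in C\}$$
for the solution set of the equilibrium problem [1]. Given bifunctions $F_1$ on $C$ and $F_2$ on $Q$ and a bounded linear operator $A:\mathcal H_1\to\mathcal H_2$, the Split Equilibrium Problem (SEP) asks for a point of
$$SEP(F_1,F_2)=EP(F_1)\cap A^{-1}(EP(F_2)).$$

Many algorithms seek a solution of the SEP that is also a fixed point of a mapping $S$. Kazmi and Rizvi [2] treated nonexpansive $S$. Jolaoso and Karahan [3] treated demicontractive $S$ and used a line search. Song [4] combined inertia [5], Tseng's correction [6] and the viscosity method [7] in the scheme
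$$\begin{cases}u_n=x_n+\mu_n(x_n-x_{n-1}),\\ y_n=T^{F_1}_{r_n}(u_n-\lambda_nG_{r_n}u_n),\\ z_n=y_n-\lambda_n(G_{r_n}y_n-G_{r_n}u_n),\\ x_{n+1}=S_{\beta_n}(\alpha_nfx_n+(1-\alpha_n)z_n).\end{cases}\tag{1}$$
Here $T_r^F$ is the resolvent of $F$, $G_r=A^*(I-T_r^{F_2})A$, and $S_\beta=(1-\beta)I+\beta S$. Song's strong convergence theorem assumes that $I-S$ is demiclosed at zero and that $S$ is $k$-demimetric [8]. This means that $k<1$ and
$$\|Sx-p\|^2\le\|x-p\|^2+k\|x-Sx\|^2\qquad(x\in\mathcal H_1,\ p\in \mathrm{Fix}(S)).\tag{2}$$
It also assumes $0<\liminf\beta_n\le\limsup\beta_n<1-k$.

These three results give sufficient conditions of the same kind: the mapping applied in the last step is eventually quasi-nonexpansive (see also [9]). It is natural to ask how far the class of mappings can be enlarged.

We put an arbitrary mapping $U$ in the last line of (1), and allow the step from $u_n$ to $z_n$ to be damped by a factor $\tau\in(0,1]$. Let $\kappa(U)$ be the least $\kappa\ge0$ such that
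$$\sum_{i=1}^m\|Uv_{i-1}-p\|^2\le\sum_{i=1}^m\|v_i-p\|^2+\kappa\sum_{i=1}^m\|v_i-Uv_{i-1}\|^2\tag{3}$$
for every $p\in\mathrm{Fix}(U)$ and every finite chain $v_0=p,v_1,\dots,v_m$. With $\delta$ the constant of the line search, put
$$\nu=\frac{2}{\tau(1+\delta^2)}-1.\tag{4}$$
We prove the following.

- If $\kappa(U)<\nu$ and $U$ is regular (Definition 2), the algorithm converges strongly on every consistent problem (Theorem 1). The distance to the solution may increase along the way.
- If $\kappa(U)>\nu$, the algorithm fails on some consistent problem (Theorem 2). Nothing else is assumed about $U$. The problem has one additional real unknown, on which $U$ does not act, and the parameters $r_n$ vary.
- If $\tau=1$ and $I-S$ is demiclosed at zero, some constant relaxation of $S$ works on all problems if and only if $S$ is demimetric (Corollary 1). So this hypothesis of [4] is necessary.
- If damping is allowed, the restriction $k<1$ can disappear. A Lipschitz mapping whose iterates approach its fixed point set at a uniform linear rate can be used with some $\tau$ if and only if it satisfies (2) with some real $k$ (Corollary 3).

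The closest work on larger classes that we know of is by Cegielski [10] and Cegielski, Reich and Zalas [11]. It concerns products of two demicontractions and relaxations of such products. Lipschitz hemicontractions, which satisfy (2) with $k=1$, can be handled by Ishikawa's device of two evaluations per step [12]. We keep a single evaluation.

Several ideas come from other fields. Inequality (3) is a dissipation inequality in the sense of Willems [13], and such inequalities were applied to optimization algorithms in [14]. Theorem 1 follows the classical principle that a shortage of passivity in one system can be offset by an excess in another. Khong and van der Schaft [15] proved a converse passivity theorem for a class of linear systems coupled with arbitrary passive systems. In Theorem 2, $U$ is nonlinear, and the opposing system must be a single SEP processed by a line search. Cycles built by interpolation were used to disprove convergence in [16]. For linear $U$, inequality (3) describes the classes of Sz.-Nagy and Foias [17] (Example 1).

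## 2. Preliminaries

All Hilbert spaces are real and nonzero. Every mapping denoted by $U$ or $S$ has a fixed point. Bifunctions satisfy the usual conditions:

- (A1) $F(u,u)=0$;
- (A2) $F(u,v)+F(v,u)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tw+(1-t)u,v)\le F(u,v)$;
- (A4) $F(u,\cdot)$ is convex and lower semicontinuous.

**Lemma 1** ([18]). *For $r>0$ and $x\in\mathcal H$ there is a unique $T_r^Fx\in C$ with*
$$F(T_r^Fx,v)+\tfrac1r\langle v-T_r^Fx,T_r^Fx-x\rangle\ge0\qquad\forall v\in C.$$
*The mapping $T_r^F$ is firmly nonexpansive, and $\mathrm{Fix}(T_r^F)=EP(F)$ is closed and convex. In particular, $\langle x-T_r^Fx,T_r^Fx-p\rangle\ge0$ for $p\in EP(F)$.*

**Lemma 2** ([4], Lemmas 8 and 9).

1. *If $0<a\le b$, then $\|x-T_a^Fx\|\le\|x-T_b^Fx\|$.*
2. *$G_r$ is $\|A\|^2$-Lipschitz, and $\langle G_rx-G_ry,x-y\rangle\ge\|(I-T_r^{F_2})Ax-(I-T_r^{F_2})Ay\|^2$.*

Recall that $I-T$ is *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $x=Tx$.

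**Lemma 3** (see [19]).

1. (Browder) *If $T:\mathcal H\to\mathcal H$ is nonexpansive, then $I-T$ is demiclosed at zero.*
2. (Kirszbraun–Valentine) *A nonexpansive mapping from a subset of $\mathcal H$ into $\mathcal H$ has a nonexpansive extension to $\mathcal H$.*

Expanding the square shows that (2) is equivalent to
$$2\langle x-Sx,x-p\rangle\ge(1-k)\|x-Sx\|^2.\tag{5}$$

**Definition 1.** For $U:\mathcal H\to\mathcal H$, $p\in\mathcal H$ and $\kappa\ge0$, let
$$D^p_\kappa(x,y)=\|y-p\|^2-\|Ux-p\|^2+\kappa\|y-Ux\|^2.$$
The *index* $\kappa(U)$ is the least $\kappa\ge0$ such that $\sum_{i=1}^mD_\kappa^p(v_{i-1},v_i)\ge0$ whenever $m\ge1$ and $v_0=p\in\mathrm{Fix}(U)$. If there is no such $\kappa$, we set $\kappa(U)=\infty$.

**Definition 2.** The mapping $U$ is *regular* if $I-U$ is demiclosed at zero and the following holds. For every $p\in\mathrm{Fix}(U)$, bounded set $\Omega$ and $\eta>0$, there is $M$ such that all finite sequences $v_0,\dots,v_m$ in $\Omega$ satisfy
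$$\#\{1\le i\le m:\|v_i-Uv_i\|>\eta\}\le M\Big(1+\sum_{i=1}^m\|v_i-Uv_{i-1}\|^2+\Big[\sum_{i=1}^m\big(\|v_i-p\|^2-\|Uv_{i-1}-p\|^2\big)\Big]^+\Big).\tag{6}$$

For a bounded orbit $v_i=U^ix$, condition (6) says that $v_i-Uv_i\to0$. It is thus a form of asymptotic regularity that tolerates errors. We verify it in each application.

Finally, $\widehat U(x,t)=(Ux,t)$ denotes the extension of $U$ to $\mathcal H\times\mathbb R$.

## 3. Main Results

Let $C,Q,A,F_1,F_2$ be as above, let $U:\mathcal H_1\to\mathcal H_1$, and let $f:\mathcal H_1\to\mathcal H_1$ be a contraction with constant $\alpha\in[0,1)$. We assume consistency,
$$\mathrm{Sol}:=SEP(F_1,F_2)\cap\mathrm{Fix}(U)\ne\emptyset,$$
and use the parameter conditions of [4]:

- (C1) $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- (C2) $\mu_n\in[0,1]$ and $\frac{\mu_n}{\alpha_n}\|x_n-x_{n-1}\|\to0$;
- (C3) $r_n>0$ and $\liminf r_n>0$.

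---

**Algorithm 1:** The damped hybrid inertial algorithm.

**Initialization:** Choose $\zeta>0$, $l,\delta\in(0,1)$, $\tau\in(0,1]$ and $x_0,x_1\in\mathcal H_1$.

**Step 1.** Put $u_n=x_n+\mu_n(x_n-x_{n-1})$.

**Step 2.** For $\gamma>0$ write $y(\gamma)=T^{F_1}_{r_n}(u_n-\gamma G_{r_n}u_n)$. Let $\lambda_n$ be the largest $\gamma\in\{\zeta,\zeta l,\zeta l^2,\dots\}$ with
$$\gamma\|G_{r_n}y(\gamma)-G_{r_n}u_n\|\le\delta\|u_n-y(\gamma)\|,\tag{7}$$
and put $y_n=y(\lambda_n)$.

**Step 3.** Put $z_n=(1-\tau)u_n+\tau\big(y_n-\lambda_n(G_{r_n}y_n-G_{r_n}u_n)\big)$.

**Step 4.** Put $w_n=\alpha_nfx_n+(1-\alpha_n)z_n$ and $x_{n+1}=Uw_n$. Increase $n$ and repeat.

---

For $\tau=1$ and $U=S_\beta$ this is scheme (1). The stopping test of [4] is omitted, since a solution of the SEP need not be fixed by $U$. By Lemma 2(2), the line search terminates and $\inf\lambda_n>0$. The number $\nu>0$ is always given by (4).

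Three lemmas prepare the theorems. The first replaces Fejér monotonicity.

**Lemma 4.** *Let $U:\mathcal H\to\mathcal H$, $\kappa=\kappa(U)<\infty$ and $p\in\mathrm{Fix}(U)$.*

1. *For all $m\ge0$ and $v_0,\dots,v_m\in\mathcal H$,*
$$\frac{\|Uv_m-p\|^2}{1+\kappa}\le(1+\kappa)\|v_0-p\|^2+\sum_{i=1}^mD_\kappa^p(v_{i-1},v_i).\tag{8}$$
2. *$\|U^nx-p\|\le(1+\kappa)\|x-p\|$ for all $n$ and $x$, and $U$ satisfies (2) with $k=\kappa$.*
3. *$\kappa=0$ if and only if $U$ is quasi-nonexpansive. Every quasi-nonexpansive mapping has finite index.*
4. *If $U$ is continuous or $I-U$ is demiclosed at zero, then $\mathrm{Fix}(U)$ is closed and convex.*
5. *$\kappa(\widehat U)=\kappa$, and $\widehat U$ is regular if $U$ is.*

**Proof.** (1) We have $D^p_\kappa(p,v_0)=(1+\kappa)\|v_0-p\|^2$. Moreover,
$$y=p+\tfrac{\kappa}{1+\kappa}(Ux-p)\quad\Longrightarrow\quad D_\kappa^p(x,y)=-\tfrac1{1+\kappa}\|Ux-p\|^2.\tag{9}$$
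Apply Definition 1 to the chain $p,v_0,\dots,v_m,y$, with $y$ given by (9) for $x=v_m$.

(2) In (8), first take $v_i=U^ix$. Then take $v_i\equiv x$ and let $m\to\infty$, which gives $D^p_\kappa(x,x)\ge0$.

(3) If $\kappa=0$, use part 2. If $U$ is quasi-nonexpansive, then $D_0^p(x,y)\ge\|y-p\|^2-\|x-p\|^2$, and the sum telescopes.

(4) Closedness is clear. Let $p'$ be a convex combination of two fixed points, and define $v_i=p'+\frac{\kappa}{1+\kappa}(Uv_{i-1}-p')$ from any $v_0$. Since $D_\kappa^p$ is affine in $p$, (8) shows that the partial sums of $\sum D_\kappa^{p'}(v_{i-1},v_i)$ are bounded below. Identity (9) holds for any base point, so $Uv_i\to p'$, and hence $v_i\to p'$. Thus $Up'=p'$.

(5) For the fixed point $(p,t_*)$, the last coordinate adds
$$(t_m-t_*)^2-(t_0-t_*)^2+\kappa\sum(t_i-t_{i-1})^2$$
to the sum in Definition 1. This is nonnegative when $t_0=t_*$, and zero when all $t_i=t_*$. In (6), the last coordinate leaves the left side unchanged, can only increase the first sum, and changes the second sum by a bounded amount. Demiclosedness is clearly inherited. $\square$

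The second lemma explains the constant $\nu$.

**Lemma 5.** *Assume (C3), and let $p\in SEP(F_1,F_2)$.*

1. *$\|z_n-p\|^2\le\|u_n-p\|^2-\nu\|u_n-z_n\|^2$.*
2. *If $u_n\rightharpoonup v$ and $u_n-z_n\to0$ along a subsequence, then $v\in SEP(F_1,F_2)$.*

**Proof.** Put $d=u_n-y_n$, $h=\lambda_n(G_{r_n}u_n-G_{r_n}y_n)$ and $e=d-h$, so that $u_n-z_n=\tau e$. By (7) and Lemma 2(2), $\|h\|\le\delta\|d\|$ and $\langle h,d\rangle\ge0$. Lemmas 1 and 2(2) give
$$\langle e,y_n-p\rangle=\langle u_n-\lambda_nG_{r_n}u_n-y_n,y_n-p\rangle+\lambda_n\langle G_{r_n}y_n,y_n-p\rangle\ge\lambda_n\|(I-T^{F_2}_{r_n})Ay_n\|^2.\tag{10}$$
Consequently,
$$\|e\|^2\le(1+\delta^2)\|d\|^2-2\langle h,d\rangle\le(1+\delta^2)\langle e,d\rangle\le(1+\delta^2)\langle e,u_n-p\rangle.$$
Expanding $\|u_n-p-\tau e\|^2$ proves part 1.

For part 2 we work along the subsequence. Since $\|e\|\ge(1-\delta)\|d\|$, we have $u_n-y_n\to0$. By (10), $(I-T^{F_2}_{r_n})Ay_n\to0$. Hence $G_{r_n}y_n\to0$ and $G_{r_n}u_n\to0$. It follows that
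$$\|y_n-T^{F_1}_{r_n}y_n\|\le\|u_n-\lambda_nG_{r_n}u_n-y_n\|\to0.$$
By Lemma 2(1), both resolvent residuals still tend to zero when $r_n$ is replaced by $\inf_j r_j>0$. Lemma 3(1) completes the proof. $\square$

The third lemma is a converse of Lemma 5(1). A single SEP can carry out any finite list of moves that satisfy this inequality strictly, with $r_n$ selecting the move.

**Lemma 6.** *Let $\dim\mathcal H_1\ge2$, and let $a_i,b_i\in\mathcal H_1$, $1\le i\le m$, satisfy*
$$\|b_i\|^2<\|a_i\|^2-\nu\|a_i-b_i\|^2.\tag{11}$$
*Then there are numbers $\bar s>1$ and $R_1,\dots,R_m>0$, and an SEP with $C=\mathcal H_1$, $F_1=0$ and $Q=\mathcal H_2=\mathcal H_1\times\mathbb R$, with the following properties. The origin solves the SEP and no $a_i$ does. If $u_n=a_i$ and $r_n=R_is^2$ with $s\in[1,\bar s]$, then Steps 2 and 3 give $z_n=sb_i$.*

**Proof.** *Part A: three prescribed values for each $i$.* We suppress the index $i$. Put $e(s)=(a-sb)/\tau$ and $e=e(1)$. Inequality (11) says that $\langle e,a\rangle>\|e\|^2/(1+\delta^2)$, so $e\ne0$. Choose $c$ with
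$$\frac1{1+\delta^2}<c<\min\Big\{1,\frac{\langle e,a\rangle}{\|e\|^2}\Big\},$$
and a unit vector $\omega\perp e$ with $\langle\omega,a\rangle\ge0$. Let $d=ce+\sigma\|e\|\omega$ with $\sigma>0$.

For $\sigma^2=c(1-c)$ we have $\|d\|^2=c\|e\|^2$ and $\|d-e\|^2=(1-c)\|e\|^2<\delta^2\|d\|^2$. Take $\sigma$ slightly larger, avoiding the at most one value for which $d$ is parallel to $a$. Then
$$\|d-e\|<\delta\|d\|,\qquad0<\langle d,e\rangle<\|d\|^2,\qquad\langle d,a\rangle>0,\qquad\langle e,a-d\rangle>0.$$
Let $h\neq0$ be the component of $a$ orthogonal to $d$. Define
$$(x^1,g^1(s))=(a,d),\qquad(x^2,g^2(s))=(a-d,e(s)),\qquad(x^3,g^3(s))=(a-d/l,h).$$
The preceding inequalities give $\langle g^j(1),x^j\rangle>0$ for each $j$, and $\langle g^j(1)-g^{j'}(1),x^j-x^{j'}\rangle>0$ for $j\ne j'$.

Restore the index $i$. By continuity, there are $\varepsilon>0$ and $\bar s\in(1,2]$ such that, for all $i$, all $j\ne j'$ and all $s,s'\in[1,\bar s]$,
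$$\Big\langle\frac{g_i^j(s)}{s^2},x_i^j\Big\rangle\ge3\varepsilon^2,\qquad\Big\langle\frac{g_i^j(s)}{s^2}-\frac{g_i^{j'}(s')}{s'^2},x_i^j-x_i^{j'}\Big\rangle\ge2\varepsilon^2,\qquad\|d_i-e_i(s)\|\le\delta\|d_i\|.\tag{12}$$

*Part B: one monotone operator.* Let $R_i=1/(\zeta l^{iN})$ and $Ax=(Mx,0)$, where the integer $N\geq 1$ and the number $M>0$ will be chosen large. To each triple $(i,j,s)$ we associate
$$r=R_is^2,\qquad x=x_i^j,\qquad g=\frac{g_i^j(s)}{s^2},\qquad\chi=\Big(\frac gM,\frac{\varepsilon}{\sqrt r}\Big),\qquad\xi=Ax-r\chi.$$
Marking a second triple by primes, we compute
$$\langle\chi-\chi',\xi-\xi'\rangle=\langle g-g',x-x'\rangle+\varepsilon^2\frac{(\sqrt r-\sqrt{r'})^2}{\sqrt{rr'}}-\frac{\langle g-g',rg-r'g'\rangle}{M^2},\tag{13}$$
$$\langle\chi,\xi\rangle=\langle g,x\rangle-\varepsilon^2-\frac{r\|g\|^2}{M^2}.\tag{14}$$

The first term of (13) is bounded independently of $N$ and $M$. If $i\ne i'$, one of $r/r'$ and $r'/r$ is at least $l^{-N}/4$. We can therefore fix $N$ so that the first two terms add up to at least $2\varepsilon^2$ whenever $i\neq i'$. By (12), the same bound holds when $i=i'$ and $j\ne j'$. If $(i,j)=(i',j')$, the first term vanishes, the second is at least $\varepsilon^2(s-s')^2/4$, and the third is $O(M^{-2})(s-s')^2$.

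Now fix $M$ so large that (14) is at least $\varepsilon^2$, and (13) is at least $\varepsilon^2$ for $(i,j)\ne(i',j')$ and at least $\varepsilon^2(s-s')^2/8$ otherwise. The vectors $\chi$ are bounded and are Lipschitz in $s$. Hence there is $\theta>0$ such that
$$\langle\chi-\chi',\xi-\xi'\rangle\ge\theta\|\chi-\chi'\|^2$$
on the set consisting of all pairs $(\xi,\chi)$ and the pair $(0,0)$.

Thus $\xi\mapsto\xi-2\theta\chi$ is well defined and nonexpansive on this set. Extend it to a nonexpansive $W:\mathcal H_2\to\mathcal H_2$ by Lemma 3(2), and put $B=(I-W)/(2\theta)$. Then $B$ is monotone and Lipschitz, $B0=0$, and $B\xi=\chi$ for every triple.

The bifunction $F_2(u,v)=\langle Bu,v-u\rangle$ satisfies (A1)–(A4), and $T_r^{F_2}=(I+rB)^{-1}$. The origin solves the SEP. Since $Ax=\xi+rB\xi$, we get $G_rx=A^*(r\chi)=rg$, that is,
$$G_{R_is^2}\,x_i^j=R_i\,g_i^j(s).\tag{15}$$
In particular $G_{R_i}a_i=R_id_i\neq0$, so $a_i$ does not solve the SEP.

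*Part C: the line search.* Let $u_n=a_i$ and $r=r_n=R_is^2$. Here $T_r^{F_1}=I$. For $\gamma=t/R_i$ we have $y(\gamma)=a_i-td_i$, and (7) becomes
$$\|R_i^{-1}G_ry(\gamma)-d_i\|\le\delta\|d_i\|.$$
The value $t=1$ is a candidate, and it passes the test by (12) and (15). Every larger candidate has $t\ge1/l$. For these, the monotonicity of $G_r$ and (15) with $j=3$ give
$$\langle R_i^{-1}G_ry(\gamma),d_i\rangle\le\langle h_i,d_i\rangle=0.$$
The left side of the test is then at least $\|d_i\|$, so the test fails. Hence $\lambda_n=1/R_i$ and $y_n=a_i-d_i$. Step 3 gives $z_n=a_i-\tau e_i(s)=sb_i$. $\square$

We can now state the two halves of the threshold.

**Theorem 1.** *Assume (C1)–(C3) and $\mathrm{Sol}\neq\emptyset$. If $U$ is regular and $\kappa(U)<\nu$, then the sequence $\{x_n\}$ of Algorithm 1 converges strongly to the unique point $q$ with $q=P_{\mathrm{Sol}}fq$.*

**Proof.** By Lemmas 1 and 4(4), Sol is closed and convex. So the contraction $P_{\mathrm{Sol}}f$ has a unique fixed point $q$, and
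$$\langle fq-q,v-q\rangle\le0\qquad\forall v\in\mathrm{Sol}.\tag{16}$$
Put $\kappa=\kappa(U)$, $c=(\nu-\kappa)/2$, $s_n=\|u_n-z_n\|$ and $L_n=1+\|x_n-q\|$. For $n\ge2$, let
$$D_n=D^q_\kappa(w_{n-1},w_n)=\|w_n-q\|^2-\|x_n-q\|^2+\kappa\|w_n-x_n\|^2.$$
Applied to $w_a,\dots,w_b$, inequality (8) reads
$$\frac{\|x_{b+1}-q\|^2}{1+\kappa}\le(1+\kappa)\|w_a-q\|^2+\sum_{n=a+1}^bD_n.\tag{17}$$

*An estimate for $D_n$.* Implied constants do not depend on $n$. By (C2), $\|u_n-x_n\|=o(\alpha_n)$. By Lemma 5(1), $\|z_n-q\|\le\|u_n-q\|$, so $\|fx_n-z_n\|=O(L_n)$. Therefore
$$\|w_n-x_n\|\le s_n+O(\alpha_nL_n),\qquad\|w_n-q\|\le\|x_n-q\|+O(\alpha_nL_n).\tag{18}$$
We also have
$$\begin{aligned}\|w_n-q\|^2&=\|z_n-q\|^2+2\alpha_n\langle fx_n-z_n,z_n-q\rangle+O(\alpha_n^2L_n^2),\\ \|z_n-q\|^2&\le\|x_n-q\|^2-\nu s_n^2+o(\alpha_n)L_n,\\ \langle fx_n-z_n,z_n-q\rangle&=\langle fx_n-x_n,x_n-q\rangle+O((s_n+\alpha_n)L_n),\\ \langle fx_n-x_n,x_n-q\rangle&\le\langle fq-q,x_n-q\rangle-(1-\alpha)\|x_n-q\|^2.\end{aligned}$$
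Combine these, and bound the total cross term $O(\alpha_ns_nL_n)$ by $cs_n^2+O(\alpha_n^2L_n^2)$. For some $\epsilon_n\to0$, we obtain
$$D_n\le-cs_n^2+2\alpha_n\big(\langle fq-q,x_n-q\rangle-(1-\alpha)\|x_n-q\|^2\big)+\epsilon_n\alpha_nL_n^2.\tag{19}$$

*Boundedness.* By (19), there are $n_0\ge2$ and $R\ge\|x_{n_0}-q\|$ such that $D_n\le0$ whenever $n\ge n_0$ and $\|x_n-q\|>R$. Given $b\ge n_0$, let $a$ be the last index in $[n_0,b]$ with $\|x_a-q\|\le R$. Then (17) gives $\|x_{b+1}-q\|\le(1+\kappa)\|w_a-q\|$, and (18) bounds the right side uniformly. So $\{x_n\}$ and $\{w_n\}$ are bounded.

*Counting exceptional indices.* Fix $\varepsilon>0$ and put $\theta=(1-\alpha)\varepsilon^2$. Call $n$ *exceptional* if $\langle fq-q,x_n-q\rangle>\theta/4$.

There is $\eta>0$ such that every sufficiently large exceptional $n$ satisfies $s_n>\eta$ or $\|w_n-Uw_n\|>\eta$. Otherwise both quantities tend to zero along a sequence of exceptional indices, and we may assume that $x_n\rightharpoonup v$ along it. Then $u_n\rightharpoonup v$ and $w_n\rightharpoonup v$. Lemma 5(2) and demiclosedness give $v\in\mathrm{Sol}$, contrary to (16).

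Apply (6) to $w_a,\dots,w_b$ with $p=q$, and use (18). For all large $a$, the number of exceptional indices in $(a,b]$ is at most
$$M_1\Big(1+\sum_{n=a+1}^b(s_n^2+\alpha_n)\Big),\tag{20}$$
where $M_1$ does not depend on $a$ or $b$.

*Convergence.* Let $n$ be large and $\|x_n-q\|>\varepsilon$. If $n$ is not exceptional, (19) gives $D_n\le-cs_n^2-\theta\alpha_n$. If it is exceptional, the same bound holds with an extra term $M_2\alpha_n$, where $M_2$ is a constant.

Take $a$ so large that $M_1M_2\sup_{n>a}\alpha_n\le\min\{c,\theta/2,\varepsilon^2\}$. If $\|x_n-q\|>\varepsilon$ for all $n\in(a,b]$, then (20) yields
$$\sum_{n=a+1}^bD_n\le\varepsilon^2-\frac\theta2\sum_{n=a+1}^b\alpha_n.\tag{21}$$
By (17) and (C1), this cannot hold for all $b$. Hence $\|x_a-q\|\le\varepsilon$ for infinitely many $a$.

For large $b$, let $a\le b$ be the last such index. Then $a$ is large, so $\|w_a-q\|\le2\varepsilon$ by (18). Now (17) and (21) give
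$$\|x_{b+1}-q\|^2\le4(1+\kappa)^2\varepsilon^2+(1+\kappa)\varepsilon^2.$$
Since $\varepsilon$ is arbitrary, $x_n\to q$. $\square$

**Theorem 2.** *Fix $\zeta,l,\delta,\tau$ and a sequence $\{\alpha_n\}$ satisfying (C1). Let $U:\mathcal H\to\mathcal H$ be any mapping with $\kappa(U)>\nu$. After finitely many initial terms of $\{\alpha_n\}$ are deleted, there exist*

- *an SEP on $\mathcal H_1=\mathcal H\times\mathbb R$ and a point $\hat p\in SEP(F_1,F_2)\cap\mathrm{Fix}(\widehat U)$,*
- *a bounded sequence $\{r_n\}$ satisfying (C3), and starting points,*

*such that Algorithm 1 with $\widehat U$, $f\equiv\hat p$ and $\mu_n=0$ does not converge strongly to $\hat p$. If $\nu\le1$, in particular if $\tau=1$, then $\{x_n\}$ can be taken periodic, with no term solving the SEP.*

**Proof.** Some chain $v_0=p\in\mathrm{Fix}(U),v_1,\dots,v_m$ has $\sum D_\nu^p(v_{i-1},v_i)<0$. By translation we may assume $p=0$. Write $D=D_\nu^0$ and $\hat p=(0,0)$.

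*Closing the chain.* We have $D(v,0)=(\nu-1)\|Uv\|^2$. If $\nu\le1$, we append the point $0$ to the chain, and the sum stays negative.

If $\nu>1$, delete initial terms so that $\alpha_n\le2/(1+\nu)$ for all $n$. Run the algorithm on the trivial SEP, with $C=\mathcal H_1$, $Q=\mathcal H_2$, $F_1=0$, $F_2=0$ and $r_n=1$, from $x_0=x_1=(Uv_m,0)$. The last coordinate stays zero, and we omit it. Thus $w_n=(1-\alpha_n)x_n$ and $x_{n+1}=Uw_n$.

If $x_n\not\to0$, the theorem is proved. Otherwise, append $w_1,\dots,w_{n-1},0$ to the chain. The point $w_j$ contributes
$$\alpha_j\big((1+\nu)\alpha_j-2\big)\|x_j\|^2\le0,$$
and the last point contributes $(\nu-1)\|x_n\|^2$. The sum stays negative for large $n$.

After renumbering, we thus have $v_0=v_m=0$ and $\sum_{i=1}^mD_i=-m\sigma$, where $D_i=D(v_{i-1},v_i)$ and $\sigma>0$.

*Making every term negative.* For large $T$, define
$$t_i=\Big(T^2-\sum_{j=1}^i(\sigma+D_j)\Big)^{1/2},\qquad0\le i\le m.$$
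Then $t_0=t_m=T$, and $t_i-t_{i-1}\to0$ as $T\to\infty$. Put
$$b_i=(v_i,t_i),\qquad a_i=\widehat Ub_{i-1}=(Uv_{i-1},t_{i-1}).$$
Then $b_0=b_m$, and for large $T$,
$$\|b_i\|^2-\|a_i\|^2+\nu\|a_i-b_i\|^2=D_i+t_i^2-t_{i-1}^2+\nu(t_i-t_{i-1})^2=-\sigma+\nu(t_i-t_{i-1})^2<0.$$

*The periodic orbit.* Take the SEP given by Lemma 6. Delete further terms so that $(1-\alpha_n)^{-1}\le\bar s$ for all $n$. With indices read modulo $m$, put $r_n=R_n(1-\alpha_n)^{-2}$ and $x_0=x_1=a_1$. If $x_n=a_n$, then
$$z_n=\frac{b_n}{1-\alpha_n},\qquad w_n=b_n,\qquad x_{n+1}=\widehat Ub_n=a_{n+1}.$$
So the sequence runs through $a_1,\dots,a_m$ forever, and none of these points solves the SEP. $\square$

**Remark 1.** Suppose that $\dim\mathcal H\ge2$ and that $U$ violates (2) with $k=\nu$ at some $x$ and $p$. Then no additional unknown is needed. After translating $p$ to $0$, apply Lemma 6 in $\mathcal H$ with $m=1$, $a_1=Ux$ and $b_1=x$. The last part of the proof gives a constant sequence at a point that is not a solution.

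Fix $\zeta,l,\delta,\tau$. We call $U:\mathcal H\to\mathcal H$ **admissible** if Algorithm 1 converges strongly to a point $q=P_{\mathrm{Sol}}fq$ for all consistent problems, contractions, starting points and parameters satisfying (C1)–(C3), both for $U$ on $\mathcal H$ and for $\widehat U$ on $\mathcal H\times\mathbb R$. Theorems 1 and 2 and Lemma 4(5) give
$$U\text{ regular and }\kappa(U)<\nu\quad\Longrightarrow\quad U\text{ admissible}\quad\Longrightarrow\quad\kappa(U)\le\nu.\tag{22}$$

We next treat three classes in which (6) need not be assumed.

**Lemma 7.** *Let $0<\kappa\le1$, $\kappa(S_{\beta_0})\le\kappa$ and $0<\beta<\beta_0$. Then $\kappa(S_\beta)\le\kappa$, with strict inequality if $\kappa<1$. If $I-S$ is demiclosed at zero, then $S_\beta$ is regular.*

**Proof.** Put $t=\beta/\beta_0$ and $E=I-S$, and fix $p\in\mathrm{Fix}(S)$ and $v_0,\dots,v_m$. Let $\Sigma_\beta$ be the sum $\sum D_\kappa^p(v_{i-1},v_i)$ formed with $U=S_\beta$. Each term is quadratic in $Uv_{i-1}$ with leading coefficient $\kappa-1$, and $S_\beta=tS_{\beta_0}+(1-t)I$. Hence
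$$\begin{aligned}\Sigma_\beta={}&t\Sigma_{\beta_0}+(1-t)\big(\|v_m-p\|^2-\|v_0-p\|^2\big)\\&+(1-t)\kappa\sum\|v_i-v_{i-1}\|^2+(1-\kappa)t(1-t)\beta_0^2\sum\|Ev_{i-1}\|^2.\end{aligned}\tag{23}$$
If $v_0=p$, all four terms are nonnegative. If also $\kappa<1$, the last two dominate a fixed positive multiple of $\sum\|v_i-S_\beta v_{i-1}\|^2$. This proves the assertions about the index.

For sequences in a bounded set, $\Sigma_{\beta_0}\ge-(1+\kappa)\|v_0-p\|^2$ is bounded below. By (23), $\sum\|v_i-v_{i-1}\|^2$ is then at most the right side of (6) for a suitable $M$. Since
$$\|v_{i-1}-S_\beta v_{i-1}\|\le\|v_i-v_{i-1}\|+\|v_i-S_\beta v_{i-1}\|,$$
condition (6) follows. $\square$

**Corollary 1.** *Let $\tau=1$, and let $S:\mathcal H\to\mathcal H$ be such that $I-S$ is demiclosed at zero. With $\sup\emptyset=0$, define*
$$\beta^*=\sup\Big\{\beta>0:\kappa(S_\beta)\le\frac{1-\delta^2}{1+\delta^2}\Big\}.$$

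1. *$S_\beta$ is admissible for $0<\beta<\beta^*$, and is not admissible for $\beta>\beta^*$.*
2. *$\beta^*>0$ if and only if $S$ is demimetric. If $S\ne I$ is demimetric with least constant $k$, then*
$$1-k\le\beta^*\le\frac{1+\delta^2}{2\delta^2}(1-k).$$
3. *If $S$ is not demimetric and $\dim\mathcal H\ge2$, then for every constant $\beta>0$, scheme (1) fails on a consistent problem in $\mathcal H$ itself.*

**Proof.** Here $\nu=(1-\delta^2)/(1+\delta^2)\in(0,1)$, so part 1 follows from Lemma 7 and (22).

By (5), $S_\beta$ satisfies (2) with constant $k'$ exactly when $S$ satisfies it with constant $1-\beta(1-k')$. If $S$ is $k$-demimetric, then $S_{1-k}$ is quasi-nonexpansive and has index zero. Conversely, if $\kappa(S_\beta)\le\nu$, Lemma 4(2) shows that $S$ is $(1-\beta(1-\nu))$-demimetric. This proves part 2.

If $S$ is not demimetric, each $S_\beta$ violates (2) with $k=\nu$, and Remark 1 gives part 3. $\square$

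**Corollary 2.** *Let $U:\mathbb R^d\to\mathbb R^d$ be continuous, and suppose that $\{U^nx\}$ converges for every $x$. Then $U$ is admissible if $\kappa(U)<\nu$, and is not admissible if $\kappa(U)>\nu$. In particular, $U$ is admissible for some $\tau$ if and only if $\kappa(U)<\infty$.*

**Proof.** By (22), it suffices to prove regularity when $\kappa=\kappa(U)<\infty$. Demiclosedness follows from continuity. Let $\Omega$ be compact and $\eta>0$.

For $x\in\Omega$, the limit $p_x$ of $U^nx$ is a fixed point. There are $N_x$ and a neighborhood of $x$ on which $\|U^{N_x}x'-p_x\|<\eta/(4+4\kappa)$. By Lemma 4(2), $\|U^nx'-p_x\|\le\eta/4$ on this neighborhood for all $n\ge N_x$. A finite subcover gives $N\ge1$ with $\|U^Nx-U^{N+1}x\|\le\eta/2$ on $\Omega$.

By compactness and continuity, there is $\eta'>0$ such that $\|v_N-Uv_N\|\le\eta$ whenever $v_0,\dots,v_N\in\Omega$ and all $\|v_i-Uv_{i-1}\|\le\eta'$. The left side of (6) is therefore at most $N+N\eta'^{-2}\sum\|v_i-Uv_{i-1}\|^2$. $\square$

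**Corollary 3.** *Let $U:\mathcal H\to\mathcal H$ be Lipschitz and put $K=\mathrm{Fix}(U)$. Suppose that, for some $N\ge1$, $\mathrm{dist}(U^Nx,K)\le\frac12\mathrm{dist}(x,K)$ for all $x$. Then $U$ is admissible for some $\tau$ if and only if it satisfies (2) with some real $k$, not necessarily less than $1$. In that case $U$ is regular.*

**Proof.** Necessity follows from (22) and Lemma 4(2).

For sufficiency, let $\Lambda$ be a Lipschitz constant. Put $d_i=\mathrm{dist}(v_i,K)$ and $e_i=v_i-Uv_{i-1}$. Then
$$d_i\le\tfrac12d_{i-N}+\sum_{j=0}^{N-1}\Lambda^j\|e_{i-j}\|\quad(i\ge N),\qquad d_i\le\Lambda^id_0+\sum_{j=0}^{i-1}\Lambda^j\|e_{i-j}\|\quad(i<N).$$
Take $\ell^2$ norms, absorb the term with the factor $\frac12$, and use $\|v_i-Uv_i\|\le(1+\Lambda)d_i$. This gives a constant $M$ with
$$\sum_{i=0}^m\|v_i-Uv_i\|^2\le M\Big(d_0^2+\sum_{i=1}^m\|e_i\|^2\Big).\tag{24}$$
In particular, (6) holds.

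We may assume $k\ge0$. Summing (2) along a chain from $p$ and using (24) with $d_0=0$ gives $\kappa(U)\le kM$. By Lemma 4(4), $K$ is closed and convex. Finally,
$$\mathrm{dist}(x,K)\le2\|x-U^Nx\|\le M'\|x-Ux\|\tag{25}$$
for a constant $M'$, so $I-U$ is demiclosed at zero. Now apply (22) with $\tau$ small. $\square$

**Remark 2.** Theorem 1 uses Steps 2 and 3 only through Lemma 5. It therefore holds for any other step with those two properties.

**Remark 3.** The index also has a Lyapunov description. We have $\kappa(U)\le\kappa$ if and only if, for each fixed point $p$, there is $V:\mathcal H\to[0,\infty)$ with
$$V(p)=0,\qquad V(y)\le V(x)+D_\kappa^p(x,y)\quad\forall x,y.\tag{26}$$
Sufficiency follows by summation. For necessity, let $V(y)$ be the infimum of the sums over all chains from $p$ to $y$, as in Willems' construction of storage functions [13]. Quasi-nonexpansive mappings are those for which $\kappa=0$ and $V=\|\cdot-p\|^2$ work.

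## 4. Application to Split Minimization and Saddle Point Problems

We first show that the index is at most one, after relaxation, when the demimetric inequality holds up to a gradient.

**Lemma 8.** *Let $E=I-S$, $L_0\ge0$ and $K_0>0$. Suppose that for each $p\in\mathrm{Fix}(S)$ there is a function $\psi$ with $L_0$-Lipschitz gradient such that*
$$\|Ex-\nabla\psi(x)\|^2\le K_0\langle Ex,x-p\rangle\qquad\forall x.\tag{27}$$
*Then $\kappa(S_\beta)\le1$ for $0<\beta\le(L_0+K_0/2)^{-1}$.*

**Proof.** Normalize $\psi(p)=0$. By (27), $\nabla\psi(p)=0$. Hence $V=\|\cdot-p\|^2+2\beta\psi$ is nonnegative and vanishes at $p$. By (27), Young's inequality and the descent lemma,
$$\begin{aligned}\langle Ex,y-p\rangle&=\langle Ex,x-p\rangle+\langle Ex-\nabla\psi(x),y-x\rangle+\langle\nabla\psi(x),y-x\rangle\\&\ge\psi(y)-\psi(x)-\Big(\frac{K_0}4+\frac{L_0}2\Big)\|y-x\|^2.\end{aligned}$$
For $U=S_\beta$ it follows that
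$$D_1^p(x,y)=\|y-p\|^2-\|x-p\|^2+\|y-x\|^2+2\beta\langle Ex,y-p\rangle\ge V(y)-V(x).$$
This is (26). $\square$

For $\psi=0$, condition (27) is the demimetric inequality. We now apply it with $\psi\neq0$.

Let $\mathcal H_1=\mathcal X\times\mathcal Y$. Let $\Phi(\xi,\eta)$ have an $L$-Lipschitz gradient, be $\sigma$-strongly convex in $\xi$ with $\sigma>0$, and be concave in $\eta$. Put $E=(\nabla_\xi\Phi,-\nabla_\eta\Phi)$. Let $\varphi_1:C\to\mathbb R$ and $\varphi_2:Q\to\mathbb R$ be convex and lower semicontinuous, and put $F_j(u,v)=\varphi_j(v)-\varphi_j(u)$. These bifunctions satisfy (A1)–(A4).

**Theorem 3.** *Let Sol be the set of saddle points $x$ of $\Phi$ with $x\in\operatorname{Argmin}\varphi_1$ and $Ax\in\operatorname{Argmin}\varphi_2$. Assume that $\mathrm{Sol}\neq\emptyset$, that (C1)–(C3) hold, and that*
$$0<\beta<\Big(3L+\frac{2L^2}{\sigma}\Big)^{-1},\qquad\tau<\frac1{1+\delta^2}.$$
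*Then Algorithm 1 with the descent–ascent step $U=I-\beta E$ converges strongly to $q=P_{\mathrm{Sol}}fq$.*

**Proof.** The zeros of $E$ are the saddle points of $\Phi$. Since $E$ is monotone and continuous, it is maximally monotone and hence demiclosed at zero [19].

For a saddle point $p=(a,b)$, put $\psi(\xi,\eta)=\Phi(\xi,\eta)-2\Phi(a,\eta)$. Its gradient is $3L$-Lipschitz. For $x=(\xi,\eta)$,
$$\|Ex-\nabla\psi(x)\|^2=4\|\nabla_\eta\Phi(\xi,\eta)-\nabla_\eta\Phi(a,\eta)\|^2\le4L^2\|\xi-a\|^2\le\frac{4L^2}\sigma\langle Ex,x-p\rangle.$$
By Lemmas 8 and 7, $U$ is regular and $\kappa(U)\le1$. The condition on $\tau$ gives $\nu>1$, so Theorem 1 applies. $\square$

**Remark 4.** Take $\Phi(\xi,\eta)=\xi^2/2+\xi\eta$ on $\mathbb R^2$. At $x=(0,1)$ we have $\langle Ex,x\rangle=0$ and $Ex\ne0$, so $I-E$ is not demimetric. By Corollary 1(3), the undamped algorithm fails on some consistent SEP for every $\beta>0$. By the proof of Theorem 3, the damped algorithm succeeds on all of them for small $\beta$.

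## 5. Examples

The following examples are exact computations.

**Example 1** (linear operators). Let $U$ be bounded and linear. By translation it suffices to consider $p=0$. The vectors $e_i=v_i-Uv_{i-1}$ are arbitrary, and $Uv_{i-1}=\sum_{j<i}U^{i-j}e_j$. With $\rho=1+\kappa$, inequality (3) becomes
$$\rho\sum_i\|e_i\|^2+2\sum_{j<i}\langle U^{i-j}e_j,e_i\rangle\ge0.\tag{28}$$
This is the positive definiteness condition that characterizes unitary $\rho$-dilations ([17], Chapter I). Thus, for $\rho\ge1$, we have $\kappa(U)\le\rho-1$ exactly when the complexification of $U$ satisfies $U^n=\rho PW^n|_{\mathcal H}$ for all $n\ge1$. Here $W$ is unitary on a larger space, and $P$ is the orthogonal projection onto the complexification of $\mathcal H$.

By Berger's theorem (see [17]), $\kappa(U)\le1$ exactly when the complexification has numerical radius at most one.

**Example 2** (an explicit threshold). Let $U(\xi_1,\xi_2)=(t\xi_2,0)$ on $\mathbb R^2$, with $t\ge1$. Then $U^2=0$, and each coordinate of each $e_i$ occurs in at most one mixed product in (28). Hence $\kappa(U)=t-1$. By Corollary 2, $U$ is admissible if $\tau(1+\delta^2)t<2$, and is not admissible if $\tau(1+\delta^2)t>2$.

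Putting $g=x-Ux$, so that $x=g+Ug$, in (5) shows that the least constant in (2) is also $t-1$.

- For $\tau=1$ and $\delta=1/2$, the threshold is $t=8/5$. With $t=3/2$, the theorem of [4] requires $\beta<1/2$, whereas $\beta=1$ works.
- For $t>2$, the mapping is not hemicontractive, yet it is admissible for small $\tau$.

**Example 3** (other norms and oblique limits). Let $U$ be a contraction in any norm equivalent to the Hilbert norm, for instance a maximum-norm contraction of $\mathbb R^d$. Then $\|x-p\|\le M\|x-Ux\|$ for some $M$, so (5) holds with $k=1+2M$. By Corollary 3, $U$ is admissible for small $\tau$.

Next, let $U$ be a matrix whose powers converge to a matrix $P$. The hypotheses of Corollary 3 hold. If (5) holds for some $k$, letting $p$ range over the subspace $\mathrm{Fix}(U)$ forces $\operatorname{ran}(I-U)\perp\mathrm{Fix}(U)$. Conversely, this orthogonality and (25) give (5) with $k=1+2M'$. So some damping makes $U$ admissible if and only if $P$ is an *orthogonal* projection.

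**Example 4** (regularity cannot simply be omitted; compare [20]). The mapping $U=-I$ has index zero. Take the trivial SEP, $\mu_n=0$ and $f\equiv u\ne0$. Then $x_n'=(-1)^nx_n$ satisfies
$$x'_{n+1}=(1-\alpha_n)x_n'+\alpha_n(-1)^nu.$$
If (C1) holds and $\sum_{n\text{ odd}}\alpha_n<\infty$, then $x_n'\to u$. So $\{x_n\}$ does not converge.

## 6. Conclusions

For regular mappings, the comparison of $\kappa(U)$ with $\nu$ decides whether the hybrid inertial algorithm solves every consistent split equilibrium and fixed point problem, with one additional unknown allowed, except when $\kappa(U)=\nu$. For the undamped method with constant relaxation and $I-S$ demiclosed at zero, the demimetric hypothesis is necessary and sufficient. With damping, every regular mapping of finite index can be used.

The boundary case $\kappa(U)=\nu$ is not decided here, and we do not claim that regularity is necessary. We also leave open the exact threshold when $r_n$ must be constant or when no additional unknown is allowed.
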